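\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Three--dimensional Gaussian fluctuations of representations of classical groups, and the random matrices that share them}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
In \cite{KZ}, it is asked whether the three--dimensional Gaussian field of non--commutative surface growth with a reflecting wall occurs for random matrices. It is not the field of overlapping Wishart matrices \cite{Z}. We show that it is the field of the \emph{imaginary parts} of overlapping complex Gaussian Wishart matrices, with time counting the samples.

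This is one case of a correspondence for $U(N)$, $SO(N)$ and $Sp(N)$. Take finitely many characters whose highest weights satisfy a law of large numbers and a central limit theorem, and restrict their partial tensor products to overlapping subgroups of rank proportional to $N$. The resulting Casimir operators need not commute, but their fluctuations converge in moments to an explicit Gaussian field. Overlapping submatrices of partial sums of independent invariant random matrices have the same limit, provided that the input spectra have the same fluctuations and their Stieltjes transforms are related by $\cG\mapsto 2\tanh(\cG/2)$. We construct such matrices for extreme characters of the infinite--dimensional groups whose parameters converge on a bounded interval, and for irreducible representations with highest weights $O(N)$ and a limit shape. In the latter case the result extends to $C^1$ test functions.
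\end{abstract}

\section{Introduction and Main Results}

\subsection{Motivation}
Eigenvalues of nested submatrices and highest weights of restricted representations both form interlacing arrays, and both give rise to the Gaussian free field. When the submatrices only overlap, or change in time, a larger Gaussian field appears. It was computed in \cite{Bo} for Wigner matrices, and studied in \cite{DP,KZ} for Wishart matrices. For representations, overlapping subgroups and different times lead to operators that do not commute. For the one--sided Plancherel characters of $U(\infty)$, it was found in \cite{BB,K1} that these operators become commuting Gaussian variables in the limit, and that their field is the one in \cite{Bo}. Along space--like paths, the non--commutative random walk of \cite{K1} is the particle system of \cite{BF}.

The Plancherel characters of $O(\infty)$ give a particle system with a reflecting wall \cite{BK}. Zhou \cite{Z} constructed the associated non--commutative random walk and obtained its three--dimensional Gaussian field. Kuan and Zhou \cite{KZ} asked whether this field also occurs for random matrices, and proposed Wishart matrices as the analog. The two fields turned out to differ, even along space--like paths \cite{Z}. Theorem \ref{wall} below answers the question affirmatively, with a Wishart matrix $W$ replaced by $(W-\overline W)/2$. Antisymmetric matrices of this kind were related to orthogonal groups and interlacing processes in \cite{De}.

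The reason has nothing to do with Plancherel characters. Representations are known to behave like random matrices in the semiclassical regime, where the highest weights are much larger than $N$ \cite{Bi,CNS}. For highest weights of order $N$ the limit shapes are different: free convolution is replaced by the quantized free convolution of \cite{BG15}, which is linked to it by a Markov--Krein transform. We prove that after a symmetric variant of this transform is applied to the inputs, the fluctuations are \emph{equal}, with the same test functions and with no semiclassical limit.

The closest earlier results are the following. For $U(N)$ and commuting observables coming from restrictions and tensor products, central limit theorems were proved in \cite{BG18,BG19}, and there our covariance is a rewriting of theirs. The matrix side belongs to the theory of second order freeness \cite{MSS,CMSS}. To our knowledge, the non--commuting observables had been treated only for Plancherel characters \cite{BB,K1,Z}. What is new here is the limit theorem for general characters of all classical groups with arbitrary overlaps, and its identification with the matrix field.

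The proof uses orbital integrals of the smallest rank, whose asymptotics go back to \cite{GM,GP}, and it describes a character by its logarithm near the identity, as in \cite{BG18}. We multiply several independent random group elements of the smallest rank. They almost commute, and their first interaction determines the whole field.

\subsection{Main Results}
Let $G$ be $U(N)$, $SO(N)$, or the compact symplectic group $Sp(N)\subset U(N)$ with $N$ even. The type is fixed as $N\to\infty$. Put $\epsilon=1$ for $U(N)$ and $\epsilon=2$ otherwise. If $\epsilon=2$, then $G$ commutes with the map $v\mapsto\hat v=J\bar v$, where $J$ is the identity or the standard skew--symmetric matrix, and we write $\hat H=J\overline HJ^{-1}$. Let $\cH=\ii\,\mathrm{Lie}(G)$. This is the space of Hermitian matrices, subject to $\hat H=-H$ if $\epsilon=2$. Give it the inner product $\langle A,M\rangle=\epsilon^{-1}\Tr AM$, and let $\mathfrak g=\cH\otimes\C$.

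For a subspace $E\subset\C^N$, always with $\hat E=E$ if $\epsilon=2$, let $G_E$ be the subgroup acting trivially on $E^\perp$. An irreducible representation of $G_E$ has a highest weight $\lambda$. View $\lambda+\rho$ as an element of $\cH$ supported on $E$, where $\rho$ is the half sum of the positive roots. Its eigenvalues $l_1,\dots,l_n$ on $E$, with $n=\dim E$, are the \emph{spectrum} of the representation. Thus $l_a=\lambda_a+\frac{n+1}2-a$ if $\epsilon=1$. If $\epsilon=2$, the spectrum consists of the numbers $\pm(\lambda_a+\rho_a)$, with an extra zero when $n$ is odd. By the Harish--Chandra isomorphism, there is a central element $\mathsf p_{E,p}$ of $U(\mathfrak g_E)$ which acts as $\sum_a(l_a/N)^p$.

A \emph{character} is a smooth positive definite class function $\chi$ on $G$ with $\chi(1)=1$. It is a mixture $\sum_\lambda\mathbb P(\lambda)\chi_\lambda/\dim\lambda$, so it has a random spectrum. Differentiating $\chi$ at the identity defines a state on $U(\mathfrak g)$. Given characters $\chi_1,\dots,\chi_r$, let $\phi$ be the product state on $U(\mathfrak g)^{\otimes r}$. For $T\subset\{1,\dots,r\}$, let $\Delta_T$ be the homomorphism from $U(\mathfrak g)$ that sends $A\in\mathfrak g$ to the sum $\sum_{s\in T}A^{(s)}$ of its copies in the factors indexed by $T$. On the matrix side, let $M_1,\dots,M_r\in\cH$ be independent, invariant under conjugation by $G$, and with finite moments. Let $M_{E,T}$ be the compression of $\sum_{s\in T}M_s$ to $E$.

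Fix subsets $T_1,\dots,T_k$. Take subspaces $E_1,\dots,E_k$, with dimensions $n_i$ and orthogonal projections $P_i$, such that
\begin{equation}\label{overlap}
\frac{n_i}N\to\eta_i>0,\qquad\frac{N\Tr P_iP_j}{n_in_j}\to\theta_{ij}.
\end{equation}
For coordinate subspaces, $\Tr P_iP_j$ is the number of common coordinates. We compare
$$
X_i^{(p)}=\Delta_{T_i}(\mathsf p_{E_i,p})-\phi\big(\Delta_{T_i}(\mathsf p_{E_i,p})\big),\qquad
Y_i^{(p)}=\Tr(M_{E_i,T_i}/N)^p-\E\Tr(M_{E_i,T_i}/N)^p .
$$
If $\epsilon=2$, both vanish for odd $p$.

Given a random spectrum $l_1,\dots,l_N$, put $m_p=N^{-p-1}\sum_al_a^p$. Suppose that each $\E m_p$ converges, and that the variables $N(m_p-\E m_p)$ converge in joint moments to a centered, possibly degenerate, Gaussian sequence $(\gamma_p)$. We then call the formal series $\cG(x)=x^{-1}+\sum_{p\ge1}(\lim\E m_p)x^{-p-1}$ the \emph{limit shape}, and the law of $(\gamma_p)$ the \emph{fluctuations}. We say that $\chi$ and $M$ \emph{correspond} if their spectra have the same fluctuations and their limit shapes satisfy
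\begin{equation}\label{tanh}
\cG_M(x)=2\tanh\big(\cG_\chi(x)/2\big).
\end{equation}

For a corresponding pair $\chi_s,M_s$, let $\zeta^{-1}+R_s(\zeta)$ be the compositional inverse of the series \eqref{tanh}. Define
\begin{gather*}
x_i(\zeta)=\frac{\eta_i}{\zeta}+\sum_{s\in T_i}R_s(\zeta),\qquad K_s(\zeta,\zeta')=\zeta\zeta'\,\frac{R_s(\zeta)-R_s(\zeta')}{\zeta-\zeta'},\\
V_s(\zeta,\zeta')=\frac1\epsilon\sum_{p,q\ge1}\frac{\E[\gamma_{s,p}\gamma_{s,q}]}{pq}\big(1/\zeta+R_s(\zeta)\big)^{-p}\big(1/\zeta'+R_s(\zeta')\big)^{-q},\\
\cC_{ij}=-\log\Big(1-\theta_{ij}\sum_{s\in T_i\cap T_j}K_s\Big)+\sum_{s\in T_i\cap T_j}\big(V_s+\log(1-K_s)\big).
\end{gather*}

\begin{theorem}\label{main}
Assume \eqref{overlap}, and suppose that $\chi_s$ and $M_s$ correspond for every $s$. Then there is a centered Gaussian family $(\xi_i^{(p)})$ such that, for every ordered choice of indices,
$$
\lim_{N\to\infty}\phi\big(X_{i_1}^{(p_1)}\cdots X_{i_d}^{(p_d)}\big)=\lim_{N\to\infty}\E\big[Y_{i_1}^{(p_1)}\cdots Y_{i_d}^{(p_d)}\big]=\E\big[\xi_{i_1}^{(p_1)}\cdots\xi_{i_d}^{(p_d)}\big].
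$$
Its covariance, with $p$ and $q$ even if $\epsilon=2$, is
\begin{equation}\label{cov}
\E\big[\xi_i^{(p)}\xi_j^{(q)}\big]=\frac{\epsilon}{(2\pi\ii)^2}\oint\oint x_i(\zeta)^p\,x_j(\zeta')^q\,\partial_\zeta\partial_{\zeta'}\cC_{ij}(\zeta,\zeta')\,d\zeta\,d\zeta',
\end{equation}
where the integrals extract formal residues at $0$.
\end{theorem}

\textbf{Remark}. The two limits are proved separately. In particular, the limit of the $X_i^{(p)}$ needs only that the characters have limit shapes and fluctuations, with $R_s$ defined from the right side of \eqref{tanh}.

\medskip
The next two theorems construct corresponding matrices. Write $\cG_\mu(x)=\int(x-y)^{-1}\mu(dy)$. For a function $f$, define $X_i(f)$ and $Y_i(f)$ as above, with $\sum_af(l_a/N)$ in place of $\sum_a(l_a/N)^p$.

\begin{theorem}\label{irred}
Let each $\chi_s$ be irreducible, with a spectrum $l$ of size $O(N)$ such that the empirical measure of $l/N$ converges to $\mu_s$.
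\begin{enumerate}
\item There is a compactly supported probability measure $\nu_s$ with $\cG_{\nu_s}=2\tanh(\cG_{\mu_s}/2)$. Every compactly supported probability measure, symmetric if $\epsilon=2$, arises in this way.
\item Let $M_s=U_sD_sU_s^*$, where the $U_s$ are independent and Haar distributed in $G$, and $D_s\in\cH$ is deterministic, has norm $O(N)$, and the spectral measure of $D_s/N$ converges to $\nu_s$. Then $\chi_s$ and $M_s$ correspond, with $V_s=0$.
\item Under \eqref{overlap}, for all real $f_1,\dots,f_k\in C^1(\mathbb R)$,
$$
\lim_{N\to\infty}\phi\big(e^{\ii X_1(f_1)}\cdots e^{\ii X_k(f_k)}\big)=\lim_{N\to\infty}\E\,e^{\ii\sum_jY_j(f_j)}=\E\,e^{\ii\sum_j\xi_j(f_j)},
$$
where $\xi_j(f)$ is the Gaussian family of Theorem \ref{main}, extended by linearity and continuity.
\end{enumerate}
\end{theorem}

The extreme characters of $U(\infty)$, $SO(\infty)$ and $Sp(\infty)$ all have the form $\chi(g)=\det\Phi(g)$ (see \cite{BBO,OO}), where
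$$
\Phi(z)=\prod_\pm e^{\delta^\pm(z^{\pm1}-1)}\prod_a\frac{1+\beta_a^\pm(z^{\pm1}-1)}{1-\alpha_a^\pm(z^{\pm1}-1)} .
$$
The parameters are non--negative and summable, and $\beta_a^\pm\le1$. Following \cite{BBO} up to a change of coordinates, encode them by $b=\Phi'(1)$ and the measure
$$
\pi=\sum_\pm\Big(\delta^\pm\big[\pm\tfrac12\big]+\sum_a\alpha_a^\pm(1+\alpha_a^\pm)\big[\pm(\tfrac12+\alpha_a^\pm)\big]+\sum_a\beta_a^\pm(1-\beta_a^\pm)\big[\pm(\tfrac12-\beta_a^\pm)\big]\Big),
$$
where $[c]$ is the unit mass at $c$.

\begin{theorem}\label{extreme}
Let $\chi_s=\det\Phi_s$, where $b_s/N$ converges, and $\pi_s/N$ is supported in a fixed bounded interval and converges weakly. For each $N$, choose finitely many real numbers $c_{s,a}$, uniformly bounded, so that $N^{-1}\sum_ac_{s,a}^2[c_{s,a}]$ has the same weak limit. With independent standard complex Gaussian vectors $Z_{s,a}\in\C^N$, put
$$
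H_s=b_s+\sum_ac_{s,a}\big(Z_{s,a}Z_{s,a}^*-1\big),\qquad M_s=\begin{cases}H_s,&\epsilon=1,\\H_s-\hat H_s,&\epsilon=2.\end{cases}
$$
Then $\chi_s$ and $M_s$ correspond, and $V_s+\log(1-K_s)$ contributes nothing to \eqref{cov}.
\end{theorem}

Now let $G=SO(N)$. Up to the normalization of time, the random walk of \cite{Z} has the increment $\exp(\frac t2\Tr(g-1))$ over a time interval of length $t$. To observe it at times $\tau_1N,\dots,\tau_kN$, cut the time axis at these points, let the $\chi_s$ be the increments, and let $T_i$ index the intervals before $\tau_iN$.

\begin{theorem}\label{wall}
Let $E_i$ be spanned by the coordinates in $I_i\subset\{1,\dots,N\}$, assume \eqref{overlap}, and let $X_i^{(p)}$ be the observables of this walk at fixed $\tau_i>0$. From an array of independent standard complex Gaussian variables, let $B_i$ be the submatrix formed by the rows $I_i$ and the first $\lfloor2\tau_iN\rfloor$ columns, and let $W_i=B_iB_i^*/N$. Then the $X_i^{(p)}$ and the centered traces of $\big((W_i-\overline{W_i})/2\big)^p$ converge in moments to the same Gaussian field. Its covariance is \eqref{cov} with $\epsilon=2$ and
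$$
x_i(\zeta)=\frac{\eta_i}\zeta+\frac{\tau_i\zeta}{1-\zeta^2/4},\qquad
\cC_{ij}=-\log\left(1-\theta_{ij}\min(\tau_i,\tau_j)\,\frac{\zeta\zeta'(1+\zeta\zeta'/4)}{(1-\zeta^2/4)(1-\zeta'^2/4)}\right).
$$
\end{theorem}

\textbf{Remark}. The levels and times need not be ordered. The walk agrees with the particle system of \cite{BK} along space--like paths \cite{Z}. Along time--like paths, the theorem concerns the non--commutative walk only.

\section{Proof}
We treat the \emph{representation case} and the \emph{matrix case} together. In the matrix case, $\phi$ denotes expectation. The two cases differ through the function
$$
u(w)=2\tanh(w/2)\quad\text{for representations},\qquad u(w)=w\quad\text{for matrices}.
$$
All series are formal, and their limits are taken coefficient by coefficient. Let $m_{i,p}$ denote $N^{-1}\Delta_{T_i}(\mathsf p_{E_i,p})$ or $N^{-1}\Tr(M_{E_i,T_i}/N)^p$, according to the case. For fixed $i$, these elements commute. From here until Section \ref{secext}, a sum or product over $\pm$ uses both signs if $\epsilon=2$, and only the plus sign if $\epsilon=1$.

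\subsection{Averages over the smallest orbit}
Let $\dim E=n\ge3$. For $U(N)$ and $Sp(N)$, let $v$ be a uniform unit vector in $E$, and put $n'=n-1$. For $SO(N)$, let $v=(v'+\ii v'')/\sqrt2$, where $(v',v'')$ is a uniform orthonormal pair of real vectors in $E$, and put $n'=n-2$. In each case $v$ is uniform on an orbit of $G_E$, and $v\perp\hat v$ if $\epsilon=2$. Define $A_v\in\cH$ by
$$
A_v=vv^*\quad(\epsilon=1),\qquad A_v=vv^*-\hat v\hat v^*\quad(\epsilon=2).
$$
Then $\langle A_v,M\rangle=v^*Mv$ for $M\in\cH$. The following formula is well known.

\begin{lemma}\label{orbit}
If the compression of $M\in\cH$ to $E$ has eigenvalues $l$, and $h_a$ is the complete homogeneous symmetric polynomial, then
$$
\E_v\,e^{wv^*Mv}=B_l(w):=\sum_{a\ge0}\frac{n'!}{(n'+a)!}\,h_a(l)\,w^a .
$$
\end{lemma}
\begin{proof}
For $U(N)$ and $Sp(N)$, write a standard complex Gaussian vector of $E$ as $g=|g|v$. Then $\E e^{tg^*Mg}=\prod_a(1-tl_a)^{-1}=\sum_ah_a(l)t^a$ and $\E|g|^{2a}=(n'+a)!/n'!$. Compare coefficients of $t^a$.

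For $SO(N)$, let $(v',v'')$ come from standard real Gaussian vectors $g',g''$ of $E$ by the Gram--Schmidt process. Then $\ii\,g'^TMg''=\varrho\,v^*Mv$, where $\varrho^2$ is independent of $v$ and is a product of independent chi--square variables with $n$ and $n-1$ degrees of freedom. For even $a$ this gives $\E\varrho^a=(n'+a)!/n'!$. Since $l$ is symmetric, $\E e^{\ii tg'^TMg''}=\prod_a(1-t^2l_a^2)^{-1/2}=\sum_ah_a(l)t^a$. Compare even coefficients. The odd ones vanish on both sides.
\end{proof}

With $v$ drawn from $E_i$, define
$$
\Omega_i(w)=\Delta_{T_i}\big(\E_v\,e^{wA_v}\big)\quad\text{for representations},\qquad
\Omega_i(w)=\E_v\exp\Big(w\sum_{s\in T_i}\langle A_v,M_s\rangle\Big)\quad\text{for matrices}.
$$
The first exponential is taken in the enveloping algebra. Its average is invariant under $G_{E_i}$, so it is central in $U(\mathfrak g_{E_i})$, and it acts in an irreducible representation by $\chi_\lambda(e^{wA_v})/\dim\lambda$. The formulas of Weyl and Harish--Chandra \cite{HC} give, for a compact connected group,
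$$
\frac{\chi_\lambda(e^A)}{\dim\lambda}=\frac{\int e^{\langle A,\,g(\lambda+\rho)g^{-1}\rangle}\,dg}{\int e^{\langle A,\,g\rho g^{-1}\rangle}\,dg}.
$$
Hence, by Lemma \ref{orbit},
\begin{equation}\label{omega}
\Omega_i=B_l/B_\rho\quad\text{for representations},\qquad\Omega_i=B_l\quad\text{for matrices}.
\end{equation}
Here the power sums $\sum_al_a^p$ in $B_l$ are replaced by $N^{p+1}m_{i,p}$, and $B_\rho$ is formed from the spectrum of the trivial representation.

The coefficients of $\log B_l$ are a variant of the finite free cumulants of \cite{AP}. We need the following property.

\begin{lemma}\label{cumulants}
Let $n/N\to\eta>0$ and $m_p=N^{-p-1}\sum_al_a^p$. Then $N^{-1}\partial_w\log B_l(w)=\sum_{p\ge1}\kappa_p^Nw^{p-1}$, where $\kappa_p^N$ is a polynomial in $m_1,\dots,m_p$. Conversely, $m_p$ is a polynomial in $\kappa_1^N,\dots,\kappa_p^N$. These polynomials have degree at most $p$ and convergent coefficients. The limits $\kappa_p$ are characterized by the fact that
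$$
x=\frac\eta w+\sum_{p\ge1}\kappa_pw^{p-1}\qquad\text{and}\qquad w=\frac\eta x+\sum_{p\ge1}m_px^{-p-1}
$$
are inverse series.
\end{lemma}
\begin{proof}
Let $y(w)=w^{n'}B_l(w)/n'!$, and let $\mathcal I$ denote integration from $0$. Newton's identities for the $h_a$ say that $wy'-n'y=\sum_{p\ge1}N^{p+1}m_p\,\mathcal I^py$. Put $x=y'/(Ny)$ and $q_p=N^p\,\mathcal I^py/y$, so that $q_0=1$. Then
\begin{equation}\label{rec}
wx=\frac{n'}N+\sum_{p\ge1}m_pq_p,\qquad q_{p-1}=xq_p+\frac{q_p'}N .
\end{equation}
Write $q_p=\sum_{d\ge p}q_{p,d}w^d$ and note that $wx=n'/N+\sum_d\kappa_d^Nw^d$. In coefficients, \eqref{rec} reads
$$
\kappa_d^N=\sum_{p=1}^dm_pq_{p,d},\qquad\frac{n'+d}N\,q_{p,d}=q_{p-1,d-1}-\sum_{a=1}^{d-p}\kappa_a^Nq_{p,d-a}.
$$
By induction on $d$, these are polynomials in the $m_p$ with convergent coefficients. If $m_p$ is given weight $p$, then $\kappa_d^N$ and $q_{p,d}$ have weights $d$ and $d-p$. The coefficient of $m_d$ in $\kappa_d^N$ is $q_{d,d}\to\eta^{-d}$, so the system can be inverted. In the limit, \eqref{rec} becomes $q_p=x^{-p}$ and $wx=\eta+\sum_pm_px^{-p}$.
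\end{proof}

The spectrum of the trivial representation, divided by $N$, fills $[-\eta/2,\eta/2]$ with unit density. Its second series in Lemma \ref{cumulants} is $w=\log\frac{x+\eta/2}{x-\eta/2}$, so
\begin{equation}\label{rho}
N^{-1}\partial_w\log B_\rho(w)\to\frac{\eta}{2\tanh(w/2)}-\frac\eta w .
\end{equation}

\begin{lemma}\label{criterion}
The following are equivalent.
\begin{enumerate}
\item[(a)] Each $\phi(m_{i,p})$ converges, and the elements $N(m_{i,p}-\phi(m_{i,p}))$ converge in ordered moments to a centered Gaussian family $\xi_i^{(p)}$.
\item[(b)] Each $N^{-1}\log\phi(\Omega_i(w))$ converges, and there are series $C_{ij}(w,w')=C_{ji}(w',w)$ such that, for all $d$ and $i_1,\dots,i_d$,
\begin{equation}\label{ratio}
\frac{\phi\big(\Omega_{i_1}(w_1)\cdots\Omega_{i_d}(w_d)\big)}{\phi(\Omega_{i_1}(w_1))\cdots\phi(\Omega_{i_d}(w_d))}\to\exp\sum_{a<b}C_{i_ai_b}(w_a,w_b).
\end{equation}
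\end{enumerate}
When they hold, the inverse series of $w=\eta_i/x+\sum_p\lim\phi(m_{i,p})\,x^{-p-1}$ is
$$
\tilde x_i(w)=\frac{\eta_i}{u(w)}+\lim N^{-1}\partial_w\log\phi(\Omega_i(w)),
$$
and $C_{ij}(w,w')=\E[\Xi_i(w)\Xi_j(w')]$, where $\Xi_i(w)=\sum_{p\ge1}p^{-1}\xi_i^{(p)}\tilde x_i(w)^{-p}$.
\end{lemma}
\begin{proof}
Consider a third statement: (c) each $N^{-1}\phi(\log\Omega_i)$ converges, and the coefficients of $\log\Omega_i-\phi(\log\Omega_i)$ converge in ordered moments to the coefficients of centered Gaussian series $\Xi_i$.

By \eqref{omega}, \eqref{rho} and Lemma \ref{cumulants}, the $m_{i,p}$ and the coefficients of $N^{-1}\log\Omega_i$ are polynomials in each other, of bounded degree and with convergent coefficients. Expand these polynomials around the means of their arguments. Under (a) or (c), each centered argument is $N^{-1}$ times an element with convergent ordered moments. So after centering and multiplying by $N$, only the linear terms survive. This shows that (a) and (c) are equivalent.

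To find the linear terms, vary each $m_p$ by $\dot m_p$ in the relation $w=\eta/x+\sum_pm_px^{-p-1}$, keeping $w$ fixed. This gives
$$
\dot x=-x'(w)\sum_p\dot m_px^{-p-1}=\partial_w\sum_pp^{-1}\dot m_p\,x(w)^{-p},
$$
which is the stated formula for $\Xi_i$.

Each coefficient of the exponential or logarithm of a series is a polynomial in finitely many of its coefficients. Under (c), it follows that $\log\phi(\Omega_i)-\phi(\log\Omega_i)\to\frac12C_{ii}(w,w)$, where $C_{ij}$ is the covariance of the $\Xi_i$, and that
\begin{equation}\label{wick}
\Omega_i(w)/\phi(\Omega_i(w))\to\exp\big(\Xi_i(w)-\tfrac12C_{ii}(w,w)\big)
\end{equation}
in ordered moments of the coefficients. This is (b), and the formula for $\tilde x_i$ follows from \eqref{omega} and \eqref{rho}.

Conversely, assume (b). Define the moments of commuting formal series $\Xi_i$ by Wick's rule with covariance $C_{ij}$. Then \eqref{ratio} is exactly \eqref{wick}. Taking logarithms and centering gives (c). The covariance is positive semidefinite because the coefficients of $\log\Omega_i$ are self--adjoint.
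\end{proof}

\subsection{Nearly orthogonal vectors}
The next lemma is the reason for the correspondence. For a series $f$ with $f(0)=0$, let
$$
K_f(y,y')=u(y)u(y')\,\frac{f'(y)-f'(y')}{u(y)-u(y')}.
$$

\begin{lemma}\label{pair}
Let $v_1,\dots,v_d$ be unit vectors, and put $\Gamma_{ab}=v_a^*v_b$ for $a\ne b$. Let
$$
Z=\log\big(e^{y_1v_1v_1^*}\cdots e^{y_dv_dv_d^*}\big)\quad\text{for representations},\qquad Z=\sum_ay_av_av_a^*\quad\text{for matrices}.
$$
Then
$$
\Tr f(Z)=\sum_af(y_a)+\sum_{a<b}|\Gamma_{ab}|^2K_f(y_a,y_b)+O(\Gamma^3).
$$
Each coefficient of the remainder is a polynomial in the $\Gamma_{ab}$ with no terms of degree below three. It is linear in finitely many coefficients of $f$ and does not depend on $N$.
\end{lemma}
\begin{proof}
Each coefficient of $\Tr f(Z)$ is a linear combination of traces of words in the projections $v_av_a^*$. A word in one letter has trace $1$. A word in two letters $a,b$ has a power of $|\Gamma_{ab}|^2$ as its trace. A word in three or more letters gives a monomial of degree at least three. So it suffices to take $d=2$. We may also take $f$ to be a polynomial, and $y_1,y_2$ to be small distinct nonzero real numbers.

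Put $t=|\Gamma_{12}|^2$. On the span of $v_1$ and $v_2$, the trace of $Z$ is $y_1+y_2$, so its eigenvalues are $y_1+\delta$ and $y_2-\delta$ for some $\delta$. For matrices, the determinant of $Z$ gives $(y_1+\delta)(y_2-\delta)=y_1y_2(1-t)$. For representations, the trace of $e^Z$ gives
$$
e^{y_1+\delta}+e^{y_2-\delta}=e^{y_1}+e^{y_2}+t(e^{y_1}-1)(e^{y_2}-1).
$$
Since $1/(e^y-1)=1/(2\tanh(y/2))-1/2$, both equations have the solution
$$
\delta=\frac{t}{1/u(y_2)-1/u(y_1)}+O(t^2).
$$
To first order, $\Tr f(Z)$ changes by $\delta\,(f'(y_1)-f'(y_2))$, which is $tK_f(y_1,y_2)$.
\end{proof}

\begin{lemma}\label{gauss}
Draw $v_a$ independently from $E_{i_a}$ for $1\le a\le d$. For $a<b$, the variables $\sqrt N\,v_a^*v_b$, and also $\sqrt N\,v_a^*\hat v_b$ if $\epsilon=2$, converge in joint moments to independent circular complex Gaussian variables $g_{ab}^+$ and $g_{ab}^-$ with $\E|g_{ab}^\pm|^2=\theta_{i_ai_b}$.
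\end{lemma}
\begin{proof}
Let the $g_a$ be independent standard complex Gaussian vectors in $\C^N$, and abbreviate $i_a$ to $a$. By normalization, or by the Gram--Schmidt process for $SO(N)$, we can write $v_a=n_a^{-1/2}P_a(\alpha_ag_a+\beta_a\bar g_a)$, where $\alpha_a\to1$ and $\beta_a\to0$ in every $L^q$. Here $\beta_a=0$ except for $SO(N)$. It is therefore enough to consider
$$
\sqrt{N/(n_an_b)}\;g_a^*P_aP_b\,g_b\qquad\text{and}\qquad\sqrt{N/(n_an_b)}\;g_a^*P_aP_bJ\,\bar g_b .
$$
Their real and imaginary parts are centered quadratic forms in a Gaussian vector, with bounded Hilbert--Schmidt norm and operator norm $O(N^{-1/2})$. Hence all cumulants of order at least three tend to zero. Each variable has second absolute moment $N\Tr P_aP_b/(n_an_b)$. All other second moments vanish, because each $g_a$ can be multiplied by its own phase.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
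\emph{Step 1: an exact formula.} Let $\Psi_s(A)$ be the Taylor series of $\log\chi_s(e^A)$, or of $\log\E e^{\langle A,M_s\rangle}$. It is invariant under $G$. In any fixed degree and for large $N$, it is thus a uniquely determined polynomial in the power sums $\epsilon^{-1}\Tr A^p$, with $p$ even if $\epsilon=2$. For such a polynomial $S$, write $S(w_1,\dots,w_d)$ for the result of substituting $\sum_aw_a^p$ for these power sums. Put $\psi_s(w)=\Psi_s(wA_v)$, which does not depend on $v$ and is even if $\epsilon=2$. Define $S_s$ by
\begin{equation}\label{split}
\Psi_s(A)=\epsilon^{-1}\Tr\psi_s(A)+S_s(A).
\end{equation}

Fix $i_1,\dots,i_d$, and let $a\sim s$ mean that $s\in T_{i_a}$. Take $v_a$ as in Lemma \ref{gauss}, and set
$$
Z_s=\log\prod_{a\sim s}e^{w_aA_{v_a}}\quad\text{for representations},\qquad Z_s=\sum_{a\sim s}w_aA_{v_a}\quad\text{for matrices}.
$$
The product is taken in increasing order of $a$. Since $\Delta_T(e^{wA})=\prod_{s\in T}e^{wA^{(s)}}$, the definitions give
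$$
\phi\big(\Omega_{i_1}(w_1)\cdots\Omega_{i_d}(w_d)\big)=\E\exp\sum_s\Psi_s(Z_s),
$$
where the expectation is over the $v_a$. In particular,
\begin{equation}\label{one}
\log\phi(\Omega_i(w))=\sum_{s\in T_i}\psi_s(w).
\end{equation}
Therefore the left side of \eqref{ratio} equals
\begin{equation}\label{exact}
\E\exp\sum_s\big(\Lambda_s+S_s(Z_s)\big),\qquad\Lambda_s=\epsilon^{-1}\Tr\psi_s(Z_s)-\sum_{a\sim s}\psi_s(w_a).
\end{equation}

Suppose that $\psi_s/N\to F_s$, and apply Lemma \ref{pair} with $f=\psi_s$. If $\epsilon=2$, apply it to the vectors $v_a,\hat v_a$ with parameters $w_a,-w_a$. In that case use $v_a\perp\hat v_a$, the equalities $|\hat v_a^*\hat v_b|=|v_a^*v_b|$ and $|\hat v_a^*v_b|=|v_a^*\hat v_b|$, and the symmetry $K_f(-y,-y')=K_f(y,y')$ for even $f$. By Lemma \ref{gauss}, the coefficients of the remainder are $N\cdot O(N^{-3/2})$ in every $L^q$. We conclude that, in joint moments of the coefficients,
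\begin{equation}\label{lambda}
\Lambda_s\to\sum_{a<b,\ a,b\sim s}\ \sum_\pm|g_{ab}^\pm|^2K_{F_s}(w_a,\pm w_b).
\end{equation}
The same lemmas show that $S(Z_s)\to S(w_a:a\sim s)$ in every $L^q$, for each fixed polynomial $S$ in the power sums. If in addition $S_s\to S_s^\infty$ for all $s$, then \eqref{exact} converges to
\begin{equation}\label{limit}
\exp\Big(\sum_sS_s^\infty(w_a:a\sim s)\Big)\prod_{a<b}\prod_\pm\Big(1-\theta_{i_ai_b}\sum_{s\in T_{i_a}\cap T_{i_b}}K_{F_s}(w_a,\pm w_b)\Big)^{-1}.
\end{equation}
Here we used $\E e^{K|g|^2}=(1-\theta K)^{-1}$ for a circular Gaussian variable $g$ of variance $\theta$.

\emph{Step 2: a single factor.} We show that the hypothesis of the theorem forces $\psi_s/N$ and $S_s$ to converge. For characters of $U(N)$, this is a result of \cite{BG19}.

Take $E=\C^N$ and $T=\{s\}$, so that $\eta=\theta=1$. The hypothesis is condition (a) of Lemma \ref{criterion}. By that lemma and \eqref{one}, $\psi_s/N$ has a limit $F_s$, and $1/u(w)+F_s'(w)$ is the inverse series of the limit shape. By \eqref{tanh} and the definition of $u$, in both cases
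\begin{equation}\label{FR}
F_s'(w)=R_s(u(w)),\qquad K_{F_s}(w,w')=K_s(u(w),u(w')).
\end{equation}
The lemma also says that \eqref{exact} converges for every $d$, with
$$
C(w,w')=\epsilon V_s(u(w),u(w'))=\sum_\pm V_s(u(w),\pm u(w')).
$$
The last equality holds because $V_s$ is even in each variable when $\epsilon=2$.

Let $S_s^{(q)}$ be the part of $S_s$ of degree $q$, and suppose that all parts of lower degree converge. Take $d=q$. The part of \eqref{exact} of total degree $q$ is $\E S_s^{(q)}(\sum_aw_aA_{v_a})$ plus terms that involve only $\Lambda_s$ and the lower parts of $S_s$. These other terms converge by Step 1, so the first term converges too. The linear maps $S\mapsto\E S(\sum_aw_aA_{v_a})$ act on the finite--dimensional space of homogeneous polynomials of degree $q$. They converge to $S\mapsto S(w_1,\dots,w_q)$, which is injective. Hence $S_s^{(q)}$ converges, and by induction so does $S_s$.

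Now compare \eqref{limit} with \eqref{ratio}. Writing $\zeta_a=u(w_a)$, we find for every $d$ that
\begin{equation}\label{Sinf}
S_s^\infty(w_1,\dots,w_d)=\sum_{a<b}\sum_\pm\big(V_s+\log(1-K_s)\big)(\zeta_a,\pm\zeta_b).
\end{equation}

\emph{Step 3: the general case.} Substitute \eqref{FR} and \eqref{Sinf} into \eqref{limit}. Together with \eqref{one}, this verifies condition (b) of Lemma \ref{criterion}, with
$$
\tilde x_i(w)=x_i(u(w)),\qquad C_{ij}(w,w')=\sum_\pm\cC_{ij}(u(w),\pm u(w')).
$$
So (a) holds, which is the convergence of all ordered moments. In the variable $\zeta=u(w)$, the series $\sum_pp^{-1}\xi_i^{(p)}x_i(\zeta)^{-p}$ have covariance $\sum_\pm\cC_{ij}(\zeta,\pm\zeta')$. The function $u$ has disappeared, so the two cases have the same limit. Finally,
$$
\xi_i^{(p)}=\frac1{2\pi\ii}\oint x_i(\zeta)^p\,\partial_\zeta\Big(\sum_{q\ge1}q^{-1}\xi_i^{(q)}x_i(\zeta)^{-q}\Big)\,d\zeta .
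$$
If $\epsilon=2$, then $x_j$ is odd, so the two signs contribute equally for even powers. This proves \eqref{cov}.\qed

\subsection{Proof of Theorem \ref{irred}}
Apart from at most three middle entries, the entries of a spectrum are at distance at least $1$ from each other. So $\mu_s$ has a density bounded by $1$. A compactly supported probability measure $\mu$ has such a density if and only if $\cG_\mu$ maps the upper half plane into the strip $-\pi<\Im w<0$. The map $w\mapsto2\tanh(w/2)$ is odd, sends this strip conformally onto the lower half plane, and has derivative $1$ at the origin.

The Stieltjes transforms of compactly supported probability measures are exactly the analytic maps from the upper to the lower half plane that extend analytically to infinity, with real coefficients and leading term $1/x$. It follows that $\mu\mapsto\nu$ is a bijection from the compactly supported probability measures with density at most $1$ to all compactly supported probability measures. It preserves symmetry. Every such $\mu$, symmetric if $\epsilon=2$, is a limit of spectra, as one sees by rounding $N$ times its quantiles. This proves the first assertion. The second follows because both spectra are deterministic.

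For the third, realize $\phi$ as the normalized trace on the tensor product $\mathcal V$ of the $r$ representations, and let $\|\cdot\|_q$ be the associated $L^q$ norms. The spectra of all representations of $G_{E_i}$ that occur, and those of the matrices $M_{E_i,T_i}$, lie in $N\mathcal J$ for a fixed compact interval $\mathcal J$. We claim that
\begin{equation}\label{poincare}
\|X_i(f)\|_2^2+\E\,Y_i(f)^2\le C\sup_{\mathcal J}|f'|^2 .
\end{equation}

Let $(A_\alpha)$ be an orthonormal basis of $\cH$. The Casimir element $\sum_\alpha A_\alpha^2$ acts in the representation with highest weight $\kappa$ by $\langle\kappa,\kappa+2\rho\rangle$. This is at least $N-3$ when $\kappa\ne0$, provided for $U(N)$ that the scalar matrices act trivially. Indeed, $\langle\kappa,2\rho\rangle$ is the sum of the pairings of $\kappa$ with the positive roots. For $U(N)$, at least $N-1$ of these are positive integers. Otherwise, the roots $e_1\pm e_a$ already contribute $2\kappa_1(\lfloor N/2\rfloor-1)$.

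The group $G^r$ acts on $\mathrm{End}(\mathcal V)$ by conjugation, and by Schur's lemma it fixes only the scalars. Since $X=X_i(f)$ has trace zero,
$$
(N-3)\|X\|_2^2\le\sum_{s,\alpha}\big\|[A_\alpha^{(s)},X]\big\|_2^2 .
$$
The terms with $s\notin T_i$ vanish. Let $G_{E_i}$ act on the factors in $T_i$, with isotypic projections $\Pi_\kappa$, and write $X=\sum_\kappa y(\kappa)\Pi_\kappa$. For $s\in T_i$, the map $\mathfrak g\otimes\mathcal V\to\mathcal V$ given by $A\otimes z\mapsto A^{(s)}z$ commutes with $G_{E_i}$. So $\Pi_\kappa A^{(s)}\Pi_{\kappa'}=0$ unless $\kappa-\kappa'$ is a weight of $G_{E_i}$ on $\mathfrak g$. In that case the two spectra differ by at most $4$ in $\ell^1$, and $|y(\kappa)-y(\kappa')|\le4N^{-1}\sup_{\mathcal J}|f'|$. Consequently,
$$
\big\|[A_\alpha^{(s)},X]\big\|_2^2=\sum_{\kappa,\kappa'}|y(\kappa)-y(\kappa')|^2\,\|\Pi_\kappa A_\alpha^{(s)}\Pi_{\kappa'}\|_2^2\le\frac{16\sup_{\mathcal J}|f'|^2}{N^2}\,\|A_\alpha^{(s)}\|_2^2 .
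$$
The sum $\sum_\alpha\|A_\alpha^{(s)}\|_2^2$ is the Casimir eigenvalue of the $s$th representation, which is $O(N^3)$. This proves the bound on $X_i(f)$.

The variable $Y_i(f)$ is a function on $G^r$, invariant under scalars, so the same spectral gap applies to it. For $s\in T_i$, its derivative along $\ii A_\alpha$ in $U_s$ is $\ii\Tr\big(A_\alpha[M_s/N,\,P_if'(M_{E_i,T_i}/N)P_i]\big)$. The squares of these derivatives sum to at most $CN\sup_{\mathcal J}|f'|^2$. This completes the proof of \eqref{poincare}.

If $f$ is a polynomial and $q$ is even, Theorem \ref{main} gives
$$
\limsup_{N\to\infty}\Big\|e^{\ii X_i(f)}-\sum_{a<m}\frac{(\ii X_i(f))^a}{a!}\Big\|_q\le\frac{\big(\E\,\xi_i(f)^{mq}\big)^{1/q}}{m!},
$$
which tends to zero as $m\to\infty$. By H\"older's inequality for the trace, the third assertion holds for polynomials. For $C^1$ functions, approximate by polynomials in $C^1(\mathcal J)$. By \eqref{poincare} and the inequality $\|e^{\ii X}-e^{\ii X'}\|_2\le\|X-X'\|_2$, the error is small uniformly in $N$. The bound \eqref{poincare} also passes to the limit, and so defines $\xi_i(f)$.\qed

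\subsection{Proof of Theorems \ref{extreme} and \ref{wall}}\label{secext}
Let $z=e^w$ and $\zeta=2\tanh(w/2)$, so that $z=(1+\zeta/2)/(1-\zeta/2)$. The logarithmic derivatives in $w$ of the three kinds of factors of $\Phi$ with the plus sign are
$$
\delta+\frac{\delta\,\zeta}{1-\zeta/2},\qquad\alpha+\frac{\alpha(1+\alpha)\zeta}{1-(\frac12+\alpha)\zeta},\qquad\beta+\frac{\beta(1-\beta)\zeta}{1-(\frac12-\beta)\zeta}.
$$
The other factors are obtained by $w\mapsto-w$. Summing, we get
\begin{equation}\label{levy}
\partial_w\log\Phi_s(e^w)=b_s+\int\frac{\zeta\,\pi_s(dc)}{1-c\zeta},\qquad\text{while}\qquad\log\chi_s(e^A)=\Tr\log\Phi_s(e^A).
\end{equation}
On the matrix side, $\langle A,M_s\rangle=\Tr AH_s$ for $A\in\cH$ and both values of $\epsilon$. A Gaussian integral gives
\begin{equation}\label{levy2}
\log\E e^{\langle A,M_s\rangle}=\Tr h_s(A),\qquad h_s(0)=0,\qquad h_s'(\zeta)=b_s+\sum_a\frac{c_{s,a}^2\,\zeta}{1-c_{s,a}\zeta}.
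\end{equation}
After division by $N$, the two derivatives in \eqref{levy} and \eqref{levy2} converge to the same series $R_s^+(\zeta)$. Put $R_s=R_s^+$ if $\epsilon=1$, and $R_s(\zeta)=R_s^+(\zeta)-R_s^+(-\zeta)$ if $\epsilon=2$.

In both cases, then, $S_s=0$ in \eqref{split}, and $\psi_s/N\to F_s$ with $F_s'(w)=R_s(u(w))$. Apply \eqref{limit} and Lemma \ref{criterion} with $E=\C^N$ and $T=\{s\}$. They show that both spectra have limit shapes, related by \eqref{tanh}, and that they have the same fluctuations. So $\chi_s$ and $M_s$ correspond. Since $S_s^\infty=0$, formula \eqref{Sinf} shows that $V_s+\log(1-K_s)$ does not contribute. This proves Theorem \ref{extreme}.

For Theorem \ref{wall}, an increment of length $t=\tau N$ has $\Phi(z)=e^{t(z-1)/2}$ and $\pi=\frac t2[\frac12]$. We may take $2t+O(1)$ numbers $c_{s,a}$, all equal to $\frac12$. Then $M_s=\frac12\sum_a\big(Z_{s,a}Z_{s,a}^*-\overline{Z_{s,a}Z_{s,a}^*}\big)$, and so $M_{E_i,T_i}/N=(W_i-\overline{W_i})/2$. Also
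$$
R_s(\zeta)=\frac{\tau\zeta}{1-\zeta^2/4},\qquad K_s(\zeta,\zeta')=\frac{\tau\,\zeta\zeta'(1+\zeta\zeta'/4)}{(1-\zeta^2/4)(1-\zeta'^2/4)}.
$$
Summing over $s\in T_i$ and over $s\in T_i\cap T_j$ gives the stated formulas.\qed

\section{Examples}
\textbf{The quadratic Casimir with a wall.} In Theorem \ref{wall}, take $p=q=2$, let $\tau=\min(\tau_i,\tau_j)$, and let $\eta_{ij}=\theta_{ij}\eta_i\eta_j$ be the limit of $|I_i\cap I_j|/N$. The coefficient of $\zeta^2\zeta'^2$ in $\cC_{ij}$ is $\theta_{ij}\tau/4+\theta_{ij}^2\tau^2/2$, so \eqref{cov} equals
$$
2\eta_i\eta_j\eta_{ij}\,\tau+4\eta_{ij}^2\,\tau^2 .
$$
This can be checked by hand. Up to a constant, $\mathsf p_{E_i,2}$ is $2N^{-2}\sum_{a<b}F_{ab}^2$, where $a,b\in I_i$ and $F_{ab}$ is the self--adjoint generator of rotations in the plane of the coordinates $a,b$. At time $t=\tau N$, the ordered cumulants of generators are $\frac t2$ times the trace of their matrix product. So $F_{ab}^2$ has variance $2t^2+t$, and $F_{ab}^2$ and $F_{ac}^2$ have covariance $t/2$. Counting pairs gives the value above. For a Gaussian matrix $B$ with $2t$ columns, the squares of the entries of $\Im(BB^*)$ have variance $2t^2+O(t)$, and covariance $t/2$ when they share one index. They give the same value.

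\medskip
\textbf{Space--like paths.} In Theorem \ref{extreme}, suppose that $E_j\subset E_i$ and $T_i\subset T_j$. Then $\theta_{ij}=1/\eta_i$, and
$$
1-\theta_{ij}\sum_{s\in T_i}K_s=\frac{x_i(\zeta)-x_i(\zeta')}{\eta_i(1/\zeta-1/\zeta')}.
$$
Take small circles with $|\zeta'|\ll|\zeta|$. The numerator contributes nothing, as one sees by using $x_i(\zeta)$ as the variable of integration. What remains is
$$
\E\big[\xi_i^{(p)}\xi_j^{(q)}\big]=\frac{\epsilon}{(2\pi\ii)^2}\oint\oint\frac{x_i(\zeta)^p\,x_j(\zeta')^q}{(\zeta-\zeta')^2}\,d\zeta\,d\zeta',
$$
the familiar contour form of the covariance of the Gaussian free field.

\medskip
\textbf{The unitary Plancherel walk.} For $G=U(N)$ and $\chi=e^{\tau N\Tr(g-1)}$, the substitution $y=\zeta/(1-\zeta/2)$ gives
$$
x_i=\frac{\eta_i}y+\frac{\eta_i}2+\tau_i+\tau_iy,\qquad\cC_{ij}=-\log\big(1-\theta_{ij}\min(\tau_i,\tau_j)\,yy'\big).
$$
This is the field of \cite{BB,K1}. Up to a shift of the spectrum, it is also the field of overlapping complex Wishart matrices in \cite{DP}. Here the equation $x_i=x$ is quadratic, while in Theorem \ref{wall} it is cubic. This reflects the discrepancy between the wall and Wishart matrices that was found in \cite{Z}.

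\medskip
\textbf{Tensor products.} In Theorem \ref{irred}, take $r=2$, $E=\C^N$ and $T=\{1,2\}$. Then $X(f)$ is an ordinary random variable. It is the centered linear statistic of the spectrum of an irreducible component of the tensor product, chosen with probability proportional to its dimension times its multiplicity. For each of the three types of groups and every $f\in C^1$, it has the same Gaussian limit as the centered trace of $f\big((U_1D_1U_1^*+U_2D_2U_2^*)/N\big)$. The covariance is given by
$$
\cC=\log\frac{(1-K_1)(1-K_2)}{1-K_1-K_2}.
$$

\end{document}
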